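\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Low Rank in Semidefinite Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sagnol proved that a semidefinite packing problem whose objective matrix has rank $r$
loses nothing when its variable is restricted to rank $r$. We determine what is lost at
a smaller rank $k$. For problems with $l$ constraints, we give a formula for the worst-case
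relative gap which is asymptotically exact, leading constant included, as $l/k^2\to\infty$.
It holds uniformly over all $k$ and $r$ with $r-k\ge(\log k)^2$, and up to an additive term of
order $(\log k)/k$ otherwise. When $\log(l/k^2)$ is small compared with $k$ and $r-k$, the formula
reads $2\sqrt{(1/k-1/r)\log(l/k^2)}$. The main tool is a random walk which lowers the rank by one
at each step and freezes the constraints that have drifted too far. The worst case is
approached by $E$-optimal design problems.
\end{abstract}

\paragraph{Keywords} Semidefinite packing problem, rank reduction, approximation ratio,
Barvinok--Pataki bound, Johnson--Lindenstrauss lemma, $E$-optimal design.

\section{Introduction}

Given positive semidefinite matrices $C,M_1,\dots,M_l$ of size $n\times n$, the associated
\emph{semidefinite packing problem}~\cite{IPS05} is
\begin{align}
 \max &\quad \ip{C}{X} \tag{P}\label{P}\\
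 \textrm{s.t.} &\quad \ip{M_i}{X}\le b_i,\qquad i\in[l],\nonumber\\
 &\quad X\succeq0.\nonumber
\end{align}
Here $[l]=\{1,\dots,l\}$, and $\ip{A}{B}=\tr(AB)$ on the space $\Sym_n$ of real symmetric matrices,
with associated norm $\|\cdot\|_F$. We write $x_+=\max(x,0)$, and $\|\zeta\|_q$ for the $L^q$ norm of a
random variable. Logarithms are natural, and $c,c'$ denote positive absolute constants.

Let $v^*$ be the value of~\eqref{P}, and let $v_k$ be its value under the additional constraint
$\rank X\le k$. Our subject is the worst-case ratio
\[
 G(k,r,l):=\sup\ v^*/v_k ,
\]
taken over all problems~\eqref{P}, of any size $n$, with $\rank C\le r$, at most $l$ constraints,
and $0<v^*<\infty$. The main theorem of Sagnol~\cite[Theorem~2]{Sag11} provides an optimal solution
of rank at most $\rank C$, so that $G(k,r,l)=1$ for $k\ge r$.

We extend this theorem to the ranks $k<r$, by finding the gap $G(k,r,l)-1$ up to a factor $1+o(1)$
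(Theorem~\ref{th:main}). Section~\ref{sec:main} contains the statement and its consequences, among
them the asymptotically exact rank needed for a prescribed accuracy. Section~\ref{sec:ext} treats
two-sided constraints, equalities and indefinite objectives. The theorems are proved in
Section~\ref{sec:proofs}.

\paragraph{Related work}
Apart from~\cite{Sag11}, the basic exact result is that of Barvinok~\cite{Bar95} and
Pataki~\cite{Pat98}, which gives $G(k,r,l)=1$ for $l<(k+1)(k+2)/2$. For $k=1$ and unrestricted $r$,
Nemirovski, Roos and Terlaky~\cite{NRT99} showed that the worst ratio is of order $\log l$. For general
$k$, Gaussian rounding, as in Barvinok~\cite{Bar02} and So, Ye and Zhang~\cite{SYZ08}, bounds the gap by
$O\big(\sqrt{(\log l)/k}+(\log l)/k\big)$.

The closest earlier work is that of Jain~\cite{Jain26}. By a rank reduction with rank-one constraints, he
proved the conjecture of Larsen and Nelson~\cite{LN17} that $N$ points embed with distortion $1+\eta$
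in dimension $O(\eta^{-2}\log(2+\eta^2N))$; see also Alon and Klartag~\cite{AK17}. In our notation
this amounts to replacing $\log l$ by $\log(l/k^2)$, so the appearance of this logarithm is not new.
These results concern the order of magnitude of the rank. The present paper obtains the leading
constant and the dependence on $r$, for constraint matrices of any rank, together with packing
problems that match the bound. This includes the range $r-k=o(r)$ next to Sagnol's theorem, which a
bound on the rank up to a constant factor cannot detect.

When $\log k=o(\log l)$, a random projection turns out to be asymptotically optimal, and our upper bound
follows the classical argument. When $l$ is polynomial in $k$, that argument gives the wrong constant,
and we use a new construction (Lemma~\ref{lem:step} and Theorem~\ref{th:two}). It borrows from the
discrepancy algorithm of Lovett and Meka~\cite{LM15} the idea of freezing a constraint once it reaches
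a threshold. The lower bound relies on the $\varepsilon$-net theorem~\cite{HW87,BEHW89}, which
Nasz\'odi~\cite{Nas19} used in a similar way to approximate convex bodies by polytopes.

\section{Main result and consequences}\label{sec:main}

\subsection{The main result}

We first record when the gap vanishes. This statement is elementary, and its ``if'' part is the
content of~\cite{Sag11,Bar95,Pat98}.

\begin{theorem}\label{th:exact}
We always have $G(k,r,l)\le\max(1,r/k)$. Moreover, $G(k,r,l)=1$ if and only if $k\ge r$ or
$l<(k+1)(k+2)/2$.
\end{theorem}

From now on $1\le k<r$, and we put
\[
 s:=r-k,\qquad V:=\frac1k-\frac1r .
\]
For $0\le x<s/k$, define
\[
 J(x)=J_{k,r}(x):=-\frac k2\log(1+x)-\frac s2\log\Big(1-\frac{kx}{s}\Big).
\]
This is the exponent in the usual tail bound for a random projection~\cite{DG03}. It is convex, and
\begin{equation}\label{eq:Jprime}
 J'(x)=\frac{kx}{2(1+x)\big(1-k(1+x)/r\big)}=\frac{x}{2V(1+x)(1-kx/s)} .
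\end{equation}
Thus $J$ increases from $0$ to $\infty$. We denote its inverse by $\gamma=\gamma_{k,r}$.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Let $1\le k<r$,
and assume that $L:=\log(l/k^2)\ge K$. If $r-k\ge(\log k)^2$, then
\[
 (1-\varepsilon)\,\gamma_{k,r}(L)\ \le\ G(k,r,l)-1\ \le\ (1+\varepsilon)\,\gamma_{k,r}(L).
\]
If $r-k<(\log k)^2$, the lower bound is unchanged, and the upper bound holds after adding $K(\log k)/k$.
\end{theorem}

The constant $K$ does not depend on $k$, $r$ or $l$. Some lower bound on $l/k^2$ is needed, since the gap
vanishes for $l\le k^2/2$. We do not determine the leading constant when $l/k^2$ stays bounded, and we
do not know whether the additive term can always be removed.

Two properties of $\gamma$ will be used repeatedly. As $\gamma$ is concave and $\gamma(0)=0$,
\begin{equation}\label{eq:concave}
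 \gamma(\theta L)\ge\theta\gamma(L)\quad(0\le\theta\le1),\qquad
 \gamma(\theta L)\le\theta\gamma(L)\quad(\theta\ge1).
\end{equation}
Next, integrating~\eqref{eq:Jprime} from $0$ to $x=\gamma(L)$ gives $4VL(1-kx/s)\le x^2\le4VL(1+x)$.
Since $kV/s=1/r$, this implies $2\sqrt{LV}-2L/r\le x\le2\sqrt{LV}+4LV$, and therefore
\begin{equation}\label{eq:gauss}
 \big|\gamma(L)-2\sqrt{LV}\big|\le 4L/k .
\end{equation}

\begin{corollary}\label{cor:regimes}
Write $L=\log(l/k^2)$.
\begin{itemize}
\item[(i)] If $L\to\infty$, $L=o(\min(k,r-k))$ and $r-k\ge(\log k)^2$, then
\[
 G(k,r,l)-1\sim2\sqrt{\Big(\frac1k-\frac1r\Big)\log\frac{l}{k^2}}\,.
\]
\item[(ii)] If $1\le r-k=o(L)$, then $G(k,r,l)-1\sim(r-k)/k$.
\item[(iii)] For $0<\eta\le1$, let $\kappa(\eta,l)$ be the least $k$ such that $G(k,r,l)\le1+\eta$ for all $r$.
Then
\[
 \kappa(\eta,l)\sim\frac{2\log(\eta^4l)}{\eta-\log(1+\eta)}\qquad\text{as }\eta^4l\to\infty .
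\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from~\eqref{eq:gauss} and the inequality $V\ge\min(k,s)/(2k^2)$. For (ii), dropping the first
term of $J$ gives $\gamma(L)\ge(s/k)(1-e^{-2L/s})$, and Theorem~\ref{th:exact} gives the upper bound.

For (iii), let $h(x)=x-\log(1+x)$ and $\Lambda=\log(\eta^4l)$. As $r\to\infty$, $\gamma_{k,r}(L)$ increases to the
positive root $\gamma_\infty$ of $h(x)=2L/k$. Since $G$ is nondecreasing in $r$, we get
$\sup_rG(k,r,l)-1\sim\gamma_\infty$ as $L\to\infty$. Fix $\theta\in(0,1)$ and take
$k=(1\pm\theta+o(1))\,2\Lambda/h(\eta)$. As $h(\eta)$ is of order $\eta^2$, we have
$L=\Lambda-2\log\Lambda+O(1)\sim\Lambda$, so $h(\gamma_\infty)=h(\eta)/(1\pm\theta+o(1))$. By convexity of $h$,
$\gamma_\infty\le\eta/(1+\theta+o(1))$ for the upper sign and $\gamma_\infty\ge\eta/(1-\theta+o(1))$ for the lower sign.
The claim follows because $G$ is nonincreasing in $k$.
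\end{proof}

By (ii), slightly more than order $r^2$ constraints already make the first step below Sagnol's bound
asymptotically as expensive as it can be with any number of constraints.

The rank of $C$ enters the upper bounds only through an elementary compression, which also gives
another way to see that $G(r,r,l)=1$.

\begin{proposition}\label{prop:red}
Let $C\in\Sym_n$ have at most $r$ positive eigenvalues, and let $X\succeq0$. There is a matrix
$R\in\R^{n\times r}$ such that $RR^T\preceq X$, $R^TCR\succeq0$ and $\tr(R^TCR)\ge\ip{C}{X}$.
\end{proposition}

If $X$ is feasible for~\eqref{P}, put $A_0=R^TCR$ and $A_i=R^TM_iR$, and consider the $r\times r$ packing problem
\begin{equation}\tag{P$'$}\label{Pred}
 \max\ \ip{A_0}{Z}\quad\textrm{s.t.}\quad\ip{A_i}{Z}\le\tr A_i\ \ (i\in[l]),\qquad Z\succeq0 .
\end{equation}
We have $\tr A_i\le\ip{M_i}{X}\le b_i$. Hence any feasible $Z$ yields a feasible point $RZR^T$ of~\eqref{P},
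with the same value and no larger rank. To prove $G(k,r,l)\le\Gamma$, it is therefore enough to find a
feasible $Z$ of rank at most $k$ with $\ip{A_0}{Z}\ge(\tr A_0)/\Gamma$.

\subsection{Application to $E$-optimal designs}

Suppose that $l$ experiments, with information matrices $M_i$, are available to estimate $r$ linear
functions of a parameter, whose coefficients are the columns of a matrix $Q$. An $E$-optimal design
minimizes the largest eigenvalue of the covariance matrix of the estimator. This minimum is the value
of~\eqref{P} with $C=QQ^T$ and $b_i=1$, and Sagnol~\cite[\S2.2]{Sag11} suggests computing it with a
factorization $X=RR^T$ having $r$ columns, in the manner of~\cite{BM03}.

Theorem~\ref{th:main} quantifies the effect on the optimal value of using fewer columns. The
instances in our lower bound have $C=I$, $b_i=1$ and $M_i=a_ia_i^T$, so they are design problems with
one response per experiment. Theorem~\ref{th:main} and Corollary~\ref{cor:regimes} are thus sharp
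within this class. For instance, with $l=\eta^{-5}$ experiments and $\eta\to0$, the number of columns
needed in the worst case for a ratio $1+\eta$ is asymptotic to $4\eta^{-2}\log(1/\eta)$. This is one
fifth of the number $4\eta^{-2}\log l$ given by a random projection and a union bound.

\section{Extension to other constraints and objectives}\label{sec:ext}

The construction behind Theorem~\ref{th:main} controls the positive semidefinite constraints from both
sides. It can also preserve a number of order $k^2$ of arbitrary linear equalities, such as $\tr X=1$.

\begin{theorem}\label{th:two}
For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. Let $k<r$ and
$K\le L\le k/K$. Let $X\succeq0$ have rank at most $r$, let $M_1,\dots,M_l\succeq0$ with $l\le k^2e^L$, and let
$H_1,\dots,H_m\in\Sym_n$ with $m\le k^2/K$. Then there is $X'\succeq0$ of rank at most $k$ such that
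\[
 \ip{H_j}{X'}=\ip{H_j}{X}\quad(j\in[m]),\qquad
 |\ip{M_i}{X'-X}|\le y\,\ip{M_i}{X}\quad(i\in[l]),
\]
where
\[
 y=(2+\varepsilon)\sqrt{\Big(\frac1k-\frac1r\Big)L}+\frac{20(L+\log k)}{k}.
\]
\end{theorem}

The constant $2$ cannot be lowered, by Corollary~\ref{cor:regimes}(i). The assumption $C\succeq0$ can be
dropped as well.

\begin{corollary}
Let $C$ in~\eqref{P} be any symmetric matrix with at most $r$ positive eigenvalues. If $0<v^*<\infty$, then
$v^*\le G(k,r,l)\,v_k$.
\end{corollary}

\begin{proof}
Let $X$ be feasible with $\ip{C}{X}>0$. Then~\eqref{Pred} is a packing problem whose objective has rank at
most $r$ and whose value lies between $\ip{C}{X}$ and $v^*$. Hence $v_k\ge\ip{C}{X}/G(k,r,l)$.
\end{proof}

\paragraph{Application: the Johnson--Lindenstrauss lemma}
Given points $p_1,\dots,p_N\in\R^r$ and $k<r$, apply Theorem~\ref{th:two} to $X=I$ and the matrices
$(p_i-p_j)(p_i-p_j)^T$, with $L=2\log(N/k)$. When $\eta\to0$ and $\eta^2N\to\infty$, we obtain a linear map into
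dimension
\[
 k=(8+o(1))\,\eta^{-2}\log(\eta^2N)
\]
that preserves all squared distances within a factor $1\pm\eta$. Indeed, for such $k$ we have
$L\sim2\log(\eta^2N)\to\infty$ and $L/k\to0$, so the second term of $y$ is $o(\sqrt{L/k})$. Jain's
bound~\cite{Jain26} therefore holds with the leading constant $8$ of the classical lemma~\cite{DG03}.

\section{Proofs of the theorems}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Let the columns of $U$ be orthonormal eigenvectors of $X^{1/2}CX^{1/2}$, one for each positive eigenvalue.
The matrix $(X^{1/2}U)^TC(X^{1/2}U)$ is positive definite, so $U$ has at most $r$ columns. The trace of this
matrix is at least $\tr(X^{1/2}CX^{1/2})=\ip{C}{X}$, and $X^{1/2}UU^TX^{1/2}\preceq X$. Take $R=X^{1/2}U$, padded
with zero columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $Z$ be the projection onto $\min(k,r)$ leading eigenvectors of $A_0$. It is feasible for~\eqref{Pred}
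because $Z\preceq I$, and $\ip{A_0}{Z}\ge\min(1,k/r)\tr A_0$. This proves the first claim. The optimum
of~\eqref{P} is attained~\cite{Sag11}, so by~\cite{Bar95,Pat98} it is attained at some rank $j$ with
$j(j+1)/2\le l$. If $l<(k+1)(k+2)/2$, then $j\le k$.

For the converse, put $n=k+1$ and identify $\R^n$ with the vectors of $\R^{n+1}$ whose coordinates sum to
zero. Let $a_{ij}=(e_i-e_j)/\sqrt2$ for $i<j$. The $(k+1)(k+2)/2$ matrices $a_{ij}a_{ij}^T$ form a basis of
$\Sym_n$, and their sum is $\frac{n+1}2I$. So $X=I$ is the only maximizer of $\tr X$ over the compact set
$\{X\succeq0:a_{ij}^TXa_{ij}\le1\text{ for all }i<j\}$, and $v_k<v^*$.
\end{proof}

The remaining proofs use four standard facts. Let $u$ be uniform on the unit sphere of $\R^d$.
\begin{itemize}
\item[(F1)] If $f$ is $2$-Lipschitz, then $\Prob(f(u)>\E f(u)+t)\le2e^{-cdt^2}$ for $t>0$ \cite[\S5.1]{Ver18}.
\item[(F2)] If $\log\E e^{\theta\zeta}\le a\theta^2/(1-b|\theta|)$ for $|\theta|<1/b$, with $a,b>0$, then
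$\Prob(|\zeta|\ge2\sqrt{at}+bt)\le2e^{-t}$ for $t>0$ \cite[\S2.4]{BLM13}.
\item[(F3)] If $\zeta=u^TBu$ and $q\ge2$, then $\|\zeta\|_q\le9q\|\zeta\|_1$.
\item[(F4)] For $0<p<1$, there is a set of at most $c'd^2p^{-1}\log(2/p)$ unit vectors which meets every set
$\{u:u^TBu>0\}$, $B\in\Sym_d$, of probability at least $p$.
\end{itemize}
For (F3), write a standard Gaussian vector as $g=|g|u$, with independent factors, and let $\psi=g^TBg$.
Hypercontractivity~\cite[Theorem~5.10]{Jan97} gives $\|\psi\|_q\le(q-1)\|\psi\|_2$. With $q=4$ and H\"older's
inequality, it also gives $\|\psi\|_2\le9\|\psi\|_1$. Finally, $\|\psi\|_q\ge d\|\zeta\|_q$ and $\|\psi\|_1=d\|\zeta\|_1$.
Fact (F4) is the $\varepsilon$-net theorem~\cite{HW87,BEHW89}: the sets in question are the positivity sets of a
vector space of functions of dimension at most $d^2$, so their VC-dimension is at most $d^2$.

We begin with the link between $J$ and random projections.

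\begin{lemma}\label{lem:beta}
Let $u$ be uniform on the unit sphere of $\R^r$, let $\xi=\frac rk(u_1^2+\dots+u_k^2)-1$, and let $\mu=\E\xi_+$. Then
\[
 \E\big[\xi\,\mathbf 1_{\xi>x}\big]=\mu e^{-J(x)}\quad(0\le x<s/k),\qquad c\,\gamma(1)\le\mu\le2\gamma(1).
\]
\end{lemma}

\begin{proof}
The sum $u_1^2+\dots+u_k^2$ has the $\mathrm{Beta}(k/2,s/2)$ distribution. So $\xi$ has a density $f$ on
$(-1,s/k)$ proportional to $(1+x)^{k/2-1}(1-kx/s)^{s/2-1}$. By~\eqref{eq:Jprime}, $xf(x)$ is proportional to
$J'(x)e^{-J(x)}$ for $x\ge0$. Integration gives the identity, the constant being determined at $x=0$.

A second integration gives $\E\xi_+^2=\mu\int_0^{s/k}e^{-J(x)}dx$. This integral lies between $\gamma(1)/e$ and
$2\gamma(1)$, since $J\le1$ on $[0,\gamma(1)]$ and $J(x)\ge x/\gamma(1)$ beyond. As $\xi$ is centered, $\|\xi\|_1=2\mu$,
and (F3) yields $\mu^2\le\E\xi_+^2\le(36\mu)^2$. The bounds on $\mu$ follow.
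\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Put $\delta=\varepsilon/4$. Throughout, $L$ is large in terms of $\delta$ only. Assume first that $r\le k\lceil L^2\rceil$. Let
\[
 x'=\gamma((1-2\delta)L),\qquad x=(1-\delta)x' .
\]
By~\eqref{eq:concave}, $(1-3\delta)\gamma(L)\le x\le L\gamma(1)$.

Consider any $r\times r$ matrix $X\succeq0$ with $\rank X\le k$ and $\tr X=r$. With $u$ as in Lemma~\ref{lem:beta}, let
\[
 \zeta=u^T(X-I)u,\qquad w=\E(\zeta-x)_+,\qquad p=\Prob(\zeta>x).
\]
We shall bound $p$ from below, uniformly in $X$. By rotation invariance we may take
$X=\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0)$. Permuting the $\lambda_j$ does not change the law of $\zeta$,
and the average of $\zeta$ over these permutations is $\xi$. Also $\xi-x\ge\delta\xi$ when $\xi>x'$. Jensen's inequality
and Lemma~\ref{lem:beta} give
\[
 w\ge\E(\xi-x)_+\ge\delta\mu e^{-(1-2\delta)L}\ge\frac{c\,\delta x}{L}\,e^{-(1-2\delta)L}.
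\]
Since $\zeta$ is centered, $\|\zeta\|_1=2\E\zeta_+\le2(x+w)$. By H\"older's inequality and (F3) with $q=1/\delta$,
\[
 w\le\|\zeta\|_{1/\delta}\,p^{1-\delta}\le\frac{18}{\delta}(x+w)\,p^{1-\delta}.
\]
The last two displays imply
\[
 p^{1-\delta}\ge\frac{\delta}{36}\min\Big(1,\frac{c\,\delta}{L}e^{-(1-2\delta)L}\Big)\ge e^{-(1-\delta)^2L},
\]
that is, $p\ge e^{-(1-\delta)L}$.

Now apply (F4), with $B=X-(1+x)I$. There is a family of at most
\[
 c'k^2\lceil L^2\rceil^2(L+1)\,e^{(1-\delta)L}\le k^2e^L=l
\]
unit vectors $a_i$ such that every nonzero $X\succeq0$ of rank at most $k$ satisfies
$\max_ia_i^TXa_i>(1+x)(\tr X)/r$. In particular the $a_i$ span $\R^r$, so the problem
\[
 \max\ \tr X\quad\textrm{s.t.}\quad a_i^TXa_i\le1\ \text{ for all }i,\qquad X\succeq0
\]
is bounded. It has $v^*\ge r$, because $I$ is feasible, and $v_k\le r/(1+x)$. Hence
$G(k,r,l)-1\ge(1-3\delta)\gamma_{k,r}(L)$.

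Finally, let $r>r':=k\lceil L^2\rceil$ and $z=\gamma_{k,r}(L)$. By~\eqref{eq:gauss}, $1+z\le5L$, so that
$k(1+z)/r'\le\delta$. The first expression in~\eqref{eq:Jprime} then gives
$J_{k,r'}(z)\le J_{k,r}(z)/(1-\delta)=L/(1-\delta)$, whence $\gamma_{k,r'}(L)\ge(1-\delta)z$ by~\eqref{eq:concave}. Therefore
\[
 G(k,r,l)-1\ge G(k,r',l)-1\ge(1-4\delta)\gamma_{k,r}(L).\qedhere
\]
\end{proof}

We turn to the upper bounds. The next lemma removes one dimension without changing the linear forms
of a given subspace $\mathcal F$. The other forms obey almost the same bound as when a uniformly random
direction is removed.

\begin{lemma}\label{lem:step}
Let $0<\delta<1$, and let $\mathcal F$ be a subspace of $\Sym_d$ that contains $I$ and satisfies
$1/d+2\dim\mathcal F/d^2\le\delta/4$. There is a random matrix $W\in\mathcal F^\perp$ with $W\preceq I$ such that:
\begin{itemize}
\item[(i)] $I-W$ is singular with probability at least $1-2e^{-c\delta d}$;
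\item[(ii)] for all $B\in\Sym_d$ with $\|B\|_F\le1-\delta$ and all $|\theta|<d/2$,
\[
 \log\E\,e^{\theta\ip{B}{W}}\le\frac{\theta^2/d^2}{1-2|\theta|/d}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal F$, and let $\E_0$ denote expectation over a uniform unit
vector $u\in\R^d$. Define
\[
 Y(u)=uu^T-\Pi(uu^T),\qquad\lambda(u)=\max\big(\lambda_{\max}(Y(u)),\,1-\delta\big).
\]
Since $\E_0uu^T=I/d\in\mathcal F$, we have $\E_0Y=0$. Draw $u$ with density $\lambda(u)/\E_0\lambda$ with respect to the
uniform measure, and put $W=Y(u)/\lambda(u)$. Then $W\in\mathcal F^\perp$ and $W\preceq I$. The density compensates for
the normalization, so that $\E W=\E_0Y/\E_0\lambda=0$.

(i) The function $f(u)=\|\Pi(uu^T)\|_F$ is $2$-Lipschitz, and
$\lambda_{\max}(Y(u))\ge u^TY(u)u=1-f(u)^2$. A traceless matrix $B$ with $\|B\|_F=1$ satisfies
$\E_0(u^TBu)^2=2/(d(d+2))$. Completing $I/\sqrt d$ to an orthonormal basis of $\mathcal F$, we obtain
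\[
 \E_0f^2\le\frac1d+\frac{2\dim\mathcal F}{d^2}\le\frac\delta4 .
\]
The matrix $I-W$ is nonsingular only if $\lambda_{\max}(Y(u))<1-\delta$. On this event the density is at most $1$, and
$f(u)>\sqrt\delta\ge\E_0f+\sqrt\delta/2$. We conclude by (F1).

(ii) Let $B'=(B-\Pi B)/(1-\delta)$. This matrix is traceless, $\|B'\|_F\le1$, and $\ip{B}{Y(u)}=(1-\delta)u^TB'u$.
The function $\phi(z)=e^{\theta z}-1-\theta z$ is convex and nonnegative, with $\phi(0)=0$. Hence
$\lambda\phi(z/\lambda)$ is nonincreasing in $\lambda>0$, and
\[
 \E\phi(\ip{B}{W})=\frac{\E_0\big[\lambda\,\phi(\ip{B}{Y}/\lambda)\big]}{\E_0\lambda}
 \le\frac{1-\delta}{\E_0\lambda}\,\E_0\phi(u^TB'u)\le\E_0\phi(u^TB'u).
\]
Both arguments of $\phi$ are centered, so $\E e^{\theta\ip{B}{W}}\le\E_0e^{\theta u^TB'u}$. Let $g$ be a standard Gaussian
vector, and let $\beta_j$ be the eigenvalues of $B'$. Jensen's inequality, applied to $|g|^2/d$, gives
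\[
 \E_0e^{\theta u^TB'u}\le\E e^{\theta g^TB'g/d}=\prod_j(1-2\theta\beta_j/d)^{-1/2}.
\]
It remains to use $-\frac12\log(1-2z)\le z+z^2/(1-2|z|)$ for $|z|<1/2$, together with $\sum_j\beta_j=0$ and
$\sum_j\beta_j^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Put
\[
 \delta=\frac{\varepsilon}{20},\qquad\rho=\frac{1+\delta}{1-\delta},\qquad t=(1+\delta)L,\qquad
 x=2\rho\Big(\sqrt{Vt}+\frac tk\Big).
\]
We take $K$ large in terms of $\delta$. The assumptions give $k\ge K^2$ and $VL\le L/k\le1/K$, so we may assume $x\le\delta$.

Write $X=R_rR_r^T$ with $R_r\in\R^{n\times r}$. The matrix $X'$ will have its range in that of $X$, so the indices
with $\ip{M_i}{X}=0$ can be discarded. We scale the other matrices so that $\ip{M_i}{X}=1$.

\medskip\noindent\emph{The walk.}
For $d=r,r-1,\dots,k+1$, suppose that $R_d\in\R^{n\times d}$ has been constructed, and let
$z_i(d)=\ip{M_i}{R_dR_d^T}$. Call the index $i$ \emph{frozen} if $|z_i(d)-1|\ge x$. One step of the walk is as follows.
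\begin{enumerate}
\item If more than $\delta k^2/20$ indices are frozen, abort.
\item Let $\mathcal F$ be spanned by $I$, the matrices $R_d^TH_jR_d$, and the matrices $R_d^TM_iR_d$ with $i$ frozen.
Draw $W$ from Lemma~\ref{lem:step}, and set
\[
 z_i(d-1)=z_i(d)-\ip{R_d^TM_iR_d}{W}.
\]
\item If $I-W$ is nonsingular, abort. Otherwise write $I-W=SS^T$ with $S\in\R^{d\times(d-1)}$, and set $R_{d-1}=R_dS$.
\end{enumerate}
The lemma applies, because
\[
 \frac1d+\frac{2\dim\mathcal F}{d^2}\le\frac1k+\frac2{k^2}+\frac2K+\frac\delta{10}\le\frac\delta4 .
\]
The two definitions of $z_i(d-1)$ agree, since $R_{d-1}R_{d-1}^T=R_d(I-W)R_d^T$. After an abort we keep each $z_i$ at
its last assigned value, so that $z_i(k)$ is always defined. As $W\in\mathcal F^\perp$, the values $\ip{H_j}{R_dR_d^T}$
never change, and $z_i$ stays constant once $i$ is frozen.

If $i$ is not frozen, then $\|R_d^TM_iR_d\|_F\le z_i(d)\le1+\delta=\rho(1-\delta)$, because this matrix is positive
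semidefinite. So in all cases the increment $\Delta_i(d)=z_i(d-1)-z_i(d)$ satisfies
\begin{equation}\label{eq:mgf}
 \log\E\big[e^{\theta\Delta_i(d)}\,\big|\,\text{past}\big]\le\frac{\rho^2\theta^2/d^2}{1-2\rho|\theta|/d},
 \qquad|\theta|<\frac d{2\rho}.
\end{equation}

\medskip\noindent\emph{The walk rarely aborts.}
We have $\sum_{d=k+1}^rd^{-2}\le V$. By iterating~\eqref{eq:mgf}, we see that $z_i(k)-1$ satisfies the assumption of (F2)
with $a=\rho^2V$ and $b=2\rho/k$. Therefore $\Prob(|z_i(k)-1|\ge x)\le2e^{-t}$. The expected number of indices that are
ever frozen is thus at most $2le^{-t}\le2k^2e^{-\delta L}$. By Markov's inequality, the walk aborts in item~1 with
probability at most $40e^{-\delta L}/\delta$. It aborts in item~3 with probability at most $\sum_{d>k}2e^{-c\delta d}$.

\medskip\noindent\emph{The increments are small.}
Apply (F2) to~\eqref{eq:mgf}, with $t_d=L+4\log d\ge1$ in place of $t$. Except with probability $2e^{-L}d^{-4}$,
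\begin{equation}\label{eq:jump}
 |\Delta_i(d)|\le\frac{4\rho\,t_d}{d}\le\frac{5(L+4\log k)}{k}.
\end{equation}
The probability that~\eqref{eq:jump} fails for some $i$ and $d$ is at most $\sum_{d>k}2k^2d^{-4}\le2/k$.

\medskip
For large $K$, these three failure probabilities sum to less than $1$. Fix an outcome with no failure, and let
$X'=R_kR_k^T$. Each $z_i$ is within $x$ of $1$ until the step at which it freezes, if there is one, and it does not
move afterwards. Hence
\[
 |z_i(k)-1|\le x+\frac{5(L+4\log k)}k\le y,
\]
where we used $2\rho\sqrt{1+\delta}\le2+\varepsilon$ and $2\rho t\le3L$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Put $\delta=\varepsilon/4$, and let $L$ be large in terms of $\delta$. We work with~\eqref{Pred}. There is nothing to prove if
$A_0=0$. Otherwise we discard the vanishing $A_i$ and scale all the other matrices, $A_0$ included, to have trace $1$.

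\medskip\noindent\emph{First case: $\log k\le\delta L$.}
Then $l\le e^{(1+2\delta)L}$. Let $x=\gamma((1+3\delta)L)$ and $Z=(r/k)P$, where $P$ is a uniformly random orthogonal
projection of rank $k$ in $\R^r$. Diagonalizing $A_i$ shows that $\ip{A_i}{Z}-1$ is a convex combination of variables
distributed as $\xi$. Set
\[
 \beta=1+x+\sum_{i\ge1}\big(\ip{A_i}{Z}-1-x\big)_+ ,
\]
so that $Z/\beta$ is feasible. By Jensen's inequality, Lemma~\ref{lem:beta} and~\eqref{eq:concave},
\[
 \E\beta\le1+x+l\mu e^{-J(x)}\le1+(1+3\delta)\gamma(L)+2\gamma(1)e^{-\delta L}\le1+(1+\varepsilon)\gamma(L).
\]
Since $\E\ip{A_0}{Z}=1$, some outcome has $\ip{A_0}{Z}\ge\beta/\E\beta$. For this outcome $Z/\beta$ has value at least
$1/\E\beta$, which proves the bound with no additive term.

\medskip\noindent\emph{Second case: $\log k>\delta L$.}
Now $k>e^{\delta L}$, so the assumptions of Theorem~\ref{th:two}, with $\delta$ in place of $\varepsilon$ and $m=1$, hold for
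large $L$. Apply it to $X=I_r$, $H_1=A_0$ and $M_i=A_i$. The matrix $X'/(1+y)$ is feasible and has value $1/(1+y)$.
By~\eqref{eq:gauss} and the inequality $L<(\log k)/\delta$,
\[
 G(k,r,l)-1\le y\le(1+\delta)\gamma(L)+\frac{28L+20\log k}{k}\le(1+\delta)\gamma(L)+\frac{48}{\delta}\,\frac{\log k}{k}.
\]
This is the bound with the additive term. If $s\ge(\log k)^2$, then $V\ge\min(k,s)/(2k^2)\ge(\log k)^2/(2k^2)$,
and~\eqref{eq:gauss} gives
\[
 \gamma(L)\ge\Big(\sqrt{2L}-\frac4\delta\Big)\frac{\log k}{k}.
\]
For large $L$ the additive term is therefore at most $\delta\gamma(L)$, and the proof is complete.
\end{proof}

\end{document}
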